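# The Cost of Controlling a Random Multiplex Network with Any Number of Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic fraction of nodes needed to control a random multiplex network when the same nodes must drive every layer. The number of layers is fixed but arbitrary. Each layer is a directed configuration model with finite mean degree, and the degrees of a node may be correlated across layers. The limit is given by a variational formula of Mézard–Parisi type, whose lowest approximation is Belief Propagation. That approximation can fail for three layers. It also fails for sufficiently many independent scale-free layers with minimum degree one and exponent larger than two. The main tool is a model-independent theorem that builds the hierarchy of the cavity method one level at a time.

---

A cell, a market or a transport system is described by several networks on one set of nodes, and an actuator placed on a node acts on all of them. For one network, structural controllability [1] reduces the choice of driver nodes to a maximum matching [2]. Menichetti, Dall'Asta and Bianconi [3] asked how many driver nodes are needed when the layers must share them. They estimated this number for two random layers using Belief Propagation (BP).

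With one or two layers the problem can be written as a bipartite matching. Its limit is therefore accessible through local convergence [4], and exact algorithms are available [5]. With three layers it contains the maximum independent set problem, and one expects the replica symmetry breaking described by Mézard and Parisi [6]. Interpolation turns their predictions into one-sided bounds for many diluted models [7, 8]. Equality was recently proved for Poisson-diluted even-arity Ising models [9], and for $K$-sat and Potts models [10]. For a class of models on regular graphs there is an exact formula over invariant kernels [11]. These formulas do not cover matching constraints on layers with prescribed, correlated degrees.

Here we solve the configuration ensemble of [3] for any fixed number of layers. We also give a stability test under which BP provably underestimates the number of driver nodes. The proof does not use [9, 10], ultrametricity or the Ghirlanda–Guerra identities. Its main step turns the cavity principle of Aizenman, Sims and Starr [12] into a finite hierarchy by repeated stochastic localization.

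## RESULTS

We consider $M$ directed layers on $N$ nodes, each with its own linear dynamics. A matching is a set of links with distinct tails and distinct heads. As in [3], a set of nodes is a *driver set* if its complement is, in every layer, the set of heads of a matching. Let $N_D$ be the least size of a driver set. (Ref. [3] counts replica nodes, which multiplies $N_D$ by $M$.)

The in- and out-degrees are prescribed. In each layer, independently, out-stubs are paired uniformly with in-stubs. Loops and multiple links are kept. We make the following assumption as $N\to\infty$.

**(D)** The empirical law of the in-degree vectors $(k^1,\dots,k^M)$ converges to $P$. The empirical law of the out-degrees in layer $\alpha$ converges to $Q_\alpha$. The mean degree of layer $\alpha$ converges to $c_\alpha\in(0,\infty)$, which is the mean of $Q_\alpha$ and of $k^\alpha$ under $P$.

A *hierarchy* $\mathcal H$ of depth $L\ge0$ consists of exponents $0<y_1<\dots<y_L$ and, for each layer, a finite-state Markov chain $\xi^\alpha_0,\dots,\xi^\alpha_L$. The chain need not be homogeneous, and its last state $x^\alpha=\xi_L^\alpha$ lies in $\{0,1\}$.

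Let $W$ be a function of some random degrees and of independent copies of these chains. Let $\mathcal F_j$ be generated by the degrees and by all the copies up to step $j$. Define

$$W_L=W,\qquad W_{j-1}=\frac1{y_j}\log \mathbb E\big[e^{y_jW_j}\mid\mathcal F_{j-1}\big],\qquad \Psi(W)=\mathbb E W_0. \tag{1}$$

The functional $\Psi$ is monotone and commutes with adding $\mathcal F_0$-measurable quantities. It is additive over functions of disjoint sets of copies.

Let $X_{\alpha,l}$ denote the maximum of $l$ fresh copies of $x^\alpha$, with $X_{\alpha,0}=0$. Draw $(k^1,\dots,k^M)$ from $P$. For each of the $k^\alpha$ links $e$ of layer $\alpha$, draw $l_e$ with law $lQ_\alpha(l)/c_\alpha$ and let $Y_e$ be an independent copy of $X_{\alpha,l_e-1}$. Put

$$A=\sum_eY_e+\prod_{\alpha=1}^M\Big(1-\prod_{e\in\alpha}Y_e\Big), \tag{2}$$

$$\mathcal P(\mathcal H)=\Psi(A)-\sum_\alpha\sum_{l\ge1}(l-1)Q_\alpha(l)\,\Psi(X_{\alpha,l}). \tag{3}$$

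Informally, $x^\alpha=1$ says that matching a link would save a driver node, and $Y_e=1$ says that the tail of $e$ is useful elsewhere.

**Theorem 1.** *For every fixed $M$, under (D), $N_D/N$ converges in probability to*

$$n_D=1-\inf_{\mathcal H}\mathcal P(\mathcal H). \tag{4}$$

*If the degrees are bounded, restricting to depth $L$ changes the infimum by $O(\log L/L)$.*

At depth zero, a hierarchy is a vector of probabilities $x_\alpha=\mathbb P(x^\alpha=1)$. Let $G_0^\alpha$ be the generating function of $Q_\alpha$, and set

$$G_1^\alpha=(G_0^\alpha)'/c_\alpha,\qquad b_\alpha(x_\alpha)=1-G^\alpha_1(1-x_\alpha),\qquad U(b)=\mathbb E\prod_\alpha\big(1-b_\alpha^{k^\alpha}\big).$$

Then (3) becomes

$$\mathcal P_0(x)=U(b)+\sum_\alpha\big[1-G_0^\alpha(1-x_\alpha)-c_\alpha x_\alpha G_1^\alpha(1-x_\alpha)\big]. \tag{5}$$

Suppose each $Q_\alpha$ gives positive mass to $\{l\ge2\}$, so that $b'_\alpha>0$ on $(0,1)$. The interior stationary points of (5) then solve

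$$x_\alpha=-\partial_\alpha U(b)/c_\alpha . \tag{6}$$

For $M=2$ these are the ensemble BP equations of [3] without zero-valued fields. Let

$$J_{\alpha\beta}=|\partial_\alpha\partial_\beta U(b)|\;b_\beta'(x_\beta)/c_\alpha$$

be the entrywise absolute value of their Jacobian.

**Theorem 2.** *Assume (D), and that each $Q_\alpha$ gives positive mass to $\{l\ge2\}$. If $\mathcal P_0$ has a global minimizer in $(0,1)^M$ at which $J$ has spectral radius larger than one, then*

$$n_D>1-\min\mathcal P_0.$$

*This happens in the following cases.*

*(a) $M=3$, all in-degrees equal $1$, and out-degrees equal $0$ or $2$ with probability $1/2$ each.*

*(b) All degrees are independent with law proportional to $k^{-\gamma}$ on $k\ge1$, where $\gamma>2$, and $M\ge M_0(\gamma)$.*

The main step towards Theorem 1 does not refer to networks. Let $S$ be a finite set.

- A *cavity function* is a random function $A:S^d\to[-K,K]$ drawn from a finite list.
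- A *reservoir* is a finite probability space $(\Omega,\rho)$ together with a probability law $\mu$ on the maps $x:\Omega\to S$.

Given a reservoir, $A_i(\omega)$ denotes an independent copy of $A$ evaluated at $x_1(\omega),\dots,x_d(\omega)$. The maps are drawn independently from $\mu$, afresh for each $i$. For two cavity functions $A,B$ define

$$\Phi_y(W)=\frac1y\log\sum_\omega\rho(\omega)e^{yW(\omega)},\qquad p_n^y(A,B)=\inf_{\text{reservoirs}}\mathbb E\Big[\Phi_y\Big(\sum_{i\le n}A_i\Big)-\Phi_y\Big(\sum_{i\le n}B_i\Big)\Big].$$

**Theorem 3.** *For every $y>0$ the limit $v_y(A,B)=\lim_n p_n^y(A,B)/n$ exists. For all $L\ge1$ and $\theta\in(0,1)$,*

$$v_y(A,B)\ge\inf_{\mathcal H}\big[\Psi(A)-\Psi(B)\big]-2K(1-\theta)-\tfrac12y\theta^LK^2. \tag{7}$$

*Here $\mathcal H$ ranges over depth-$L$ hierarchies with a single chain ending in $S$. The arguments of $A$ and $B$ are independent copies of its last state, and the choice of the functions belongs to $\mathcal F_0$.*

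No convexity or symmetry of $A$ and $B$ is assumed.

## DISCUSSION

***Continuity of the control cost –*** Let $d_1$ be the Wasserstein distance for the $\ell^1$ norm. An elementary coupling (see Methods) gives

$$|n_D-n_D'|\le d_1(P,P')+\sum_\alpha d_1(Q_\alpha,Q_\alpha'). \tag{8}$$

For independent Poisson layers, $n_D$ is therefore Lipschitz in the mean degree. The jump reported in [3] at $c^\star=3.2223\ldots$ belongs to a solution of the BP equations and is absent from the optimum.

Moreover, $N_D$ lies between the maximum and the sum of the single-layer values. Hence $n_D=0$ exactly when this holds for every layer separately.

***Effect of degree correlations –*** Only correlations between in-degrees enter (4). At fixed $Q_1,\dots,Q_M$, the functional (3) is affine in $P$, so $n_D$ is convex in $P$. In particular, $n_D$ is a convex function of the correlation parameter $p$ in both correlated ensembles of [3].

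***Stability of the BP solution –*** Every hierarchy gives a lower bound on $n_D$, and $1-\min\mathcal P_0$ is the best bound at depth zero. In the coordinates $b_\alpha$, the Hessian of $\mathcal P_0$ is

$$\delta_{\alpha\beta}\,c_\alpha/b_\alpha'+\partial_\alpha\partial_\beta U .$$

The second derivatives of $U$ are nonpositive on the diagonal and nonnegative off it. For two layers, reversing one coordinate makes them all nonpositive. An interior minimizer then always has spectral radius at most one.

With three layers this change of signs is no longer available, and the instability of Theorem 2 becomes possible. In case (a), the nodes that are not drivers form an independent set in a union of three random perfect matchings.

In conclusion, (4) gives the control cost of the multiplex configuration ensemble both with and without replica symmetry. We do not show that the infimum is attained. Ensembles with extensive link overlap, or with $M$ growing with $N$, are not treated.

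## METHODS

***Adding one level to the hierarchy –*** The increment $\Phi_y(W+W')-\Phi_y(W)$ equals $\Phi_y(W')$ for the reservoir reweighted by $e^{yW}$. Replacing the $B_i$ by the $A_i$ in two batches therefore gives $p^y_{n+n'}\ge p^y_n+p^y_{n'}$. Since $|p_n^y|\le2Kn$, the limit $v_y$ exists and $v_y\ge p_1^y$.

For probability laws $\nu_1,\dots,\nu_d$ on $S$, put

$$T_yA(\nu_1,\dots,\nu_d)=\frac1y\log\int e^{yA}\,d\nu_1\cdots d\nu_d .$$

**Lemma 4.** *Let $0<z<y$ and $\varepsilon>0$. There is a finite set $S'$ of laws on $S$ such that, viewing $T_zA$ and $T_yB$ as cavity functions on $S'$,*

$$v_y(A,B)\ge v_z(T_zA,T_yB)-2\varepsilon .$$

The covariance estimate in the proof is a form of Eldan's stochastic localization [13], and the martingale is the one associated with the Parisi equation [14]. Auxiliary fractional moments are also used in [9, 15].

*Proof.* By uniform continuity, choose a finite $S'$ and a rounding of laws to $S'$ that changes $T_zA$ and $T_yB$ by at most $\varepsilon$. Fix a reservoir and $s>0$.

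*Step 1: a perturbation of bounded cost.* To each state associate the unit vector

$$\sigma(\omega)=\big(\sqrt{\mu(x)}\,\mathbf 1\{x(\omega)=a\}\big)_{x\in S^\Omega,\,a\in S}.$$

Let $(h_t)_{t\le s}$ be a standard Brownian motion in the same Euclidean space, and set

$$\widetilde\Phi(W)=\frac1z\log\mathbb E\exp\big(z\,\Phi_y(W+h_s\cdot\sigma)\big).$$

Then

$$\Phi_y(W)\le\widetilde\Phi(W)\le\Phi_y(W)+ys/2. \tag{9}$$

The first inequality follows from Jensen's inequality and the convexity of $\Phi_y$. For the second, raise $z$ to $y$ and compute the Gaussian moment.

Fix $W$ and write $\varphi(h)=\Phi_y(W+h\cdot\sigma)$. Let $\hat{\mathbb E}$ refer to the following joint law. The Brownian path has density proportional to $e^{z\varphi(h_s)}$. Given the path, $\omega$ has weight proportional to $\rho(\omega)e^{y(W(\omega)+h_s\cdot\sigma(\omega))}$. A subscript $t$ denotes conditioning on the path up to time $t$. For every $W'$,

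$$\widetilde\Phi(W+W')-\widetilde\Phi(W)=\frac1z\log\hat{\mathbb E}\big[(\hat{\mathbb E}_se^{yW'})^{z/y}\big].$$

The power $z/y$ is concave, so for every $t\le s$,

$$\frac1z\log\hat{\mathbb E}\big[\hat{\mathbb E}_te^{zW'}\big]\le\widetilde\Phi(W+W')-\widetilde\Phi(W)\le\frac1z\log\hat{\mathbb E}\big[(\hat{\mathbb E}_te^{yW'})^{z/y}\big]. \tag{10}$$

*Step 2: conditional independence.* Let $\varphi_t(h)=z^{-1}\log\mathbb Ee^{z\varphi(h+h_{s-t})}$. This function is smooth, with bounded derivatives in $h$. Differentiating under the expectation gives $\nabla\varphi_t(h_t)=\hat{\mathbb E}_t\sigma$ and

$$\nabla^2\varphi_t(h_t)=y\,\hat{\mathbb E}_t\operatorname{Cov}_s(\sigma)+z\operatorname{Cov}_t(\hat{\mathbb E}_s\sigma)\succeq z\operatorname{Cov}_t(\sigma).$$

The martingale $\hat{\mathbb E}_t\sigma$ stays in the unit ball. By Itô's formula its quadratic variation is $\int_0^s\|\nabla^2\varphi_t(h_t)\|^2dt$, where $\|\cdot\|$ is the Hilbert–Schmidt norm. This integral thus has mean at most one. Hence there is a deterministic $t$, depending on the reservoir and on $W$, such that

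$$\hat{\mathbb E}\|\operatorname{Cov}_t(\sigma)\|^2\le\frac1{z^2s}. \tag{11}$$

For any event $E\subset\Omega$, the Cauchy–Schwarz inequality gives

$$\sum_{x,a}\mu(x)\operatorname{Cov}_t\big(\mathbf 1\{x(\omega)=a\},\mathbf 1_E\big)^2=|\operatorname{Cov}_t(\sigma,\mathbf 1_E)|^2\le\|\operatorname{Cov}_t(\sigma)\|.$$

Let $\nu_x$ be the conditional law of $x(\omega)$ at time $t$, and draw $x_1,\dots,x_r$ independently from $\mu$. Split off one variable at a time, using the last inequality and (11). The $\ell^1$ distance between the conditional law of $(x_1(\omega),\dots,x_r(\omega))$ and $\nu_{x_1}\otimes\dots\otimes\nu_{x_r}$ then has mean at most

$$r|S|^r(z^2s)^{-1/4}.$$

*Step 3: the new reservoir.* Apply the lower bound in (10) to $W'=\sum_{i\le n}A_i$ and the upper bound to $W'=\sum_{i\le n}B_i$. Both sums are bounded by $nK$. By Step 2 with $r=nd$, replacing the conditional laws by product laws costs at most $C_ns^{-1/4}$ in expectation. The constant $C_n$ does not depend on $s$, $W$ or the reservoir.

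After this replacement the two bounds are

$$\frac1z\log\hat{\mathbb E}\exp\Big(z\sum_{i\le n}T_zA_i\Big)\qquad\text{and}\qquad\frac1z\log\hat{\mathbb E}\exp\Big(z\sum_{i\le n}T_yB_i\Big),$$

evaluated at the laws $\nu_x$. Round these laws to $S'$. The rounded vector $(\nu_x)_{x\in S^\Omega}$ takes finitely many values. Its law, with coordinate maps sampled according to $\mu$, is a reservoir over $S'$. This reservoir does not depend on the sampled $A_i$ or $B_i$. Therefore

$$\mathbb E\Big[\widetilde\Phi\Big(W+\sum_{i\le n}A_i\Big)-\widetilde\Phi\Big(W+\sum_{i\le n}B_i\Big)\Big]\ge p_n^z(T_zA,T_yB)-2n\varepsilon-C_ns^{-1/4}.$$

Now replace $mn$ functions $B_i$ by $A_i$ in $m$ batches, each time letting $W$ be the sum of the other batches. The cost in (9) is paid only once, so

$$p^y_{mn}(A,B)\ge m\big[p_n^z(T_zA,T_yB)-2n\varepsilon-C_ns^{-1/4}\big]-ys/2 .$$

Divide by $mn$, and let $m$, $s$ and $n$ tend to infinity in this order. ∎

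***Proof of Theorem 3 –*** Put $y_j=y\theta^{L-j}$ for $0\le j\le L$, and $S_L=S$. Apply Lemma 4 with the exponents $y_{j-1}<y_j$, for $j=L,\dots,1$. We obtain finite sets $S_{j-1}$ of laws on $S_j$ such that

$$v_y(A,B)\ge p_1^{y_0}(A',B')-2L\varepsilon,\qquad A'=T_{y_0}\cdots T_{y_{L-1}}A,\quad B'=T_{y_1}\cdots T_{y_L}B .$$

In any reservoir over $S_0$, Jensen's inequality and Hoeffding's lemma give

$$\mathbb E\big[\Phi_{y_0}(A'_1)-\Phi_{y_0}(B'_1)\big]\ge\min_\omega\mathbb E\big[A_1'(\omega)-B_1'(\omega)\big]-y_0K^2/2 .$$

For fixed $\omega$, the arguments $x(\omega)$ are independent with a common law on $S_0$. Draw $\xi_0$ from this law, and then draw each $\xi_j$ from the law $\xi_{j-1}$. With the exponents $y_1,\dots,y_L$ this is a hierarchy. Since $y_{j-1}=\theta y_j$,

$$\mathbb EB_1'(\omega)=\Psi(B),\qquad \mathbb EA_1'(\omega)=\theta^{-1}\Psi(\theta A)\ge\Psi(A)-2K(1-\theta).$$

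The last inequality uses $|\Psi(\theta A)|\le\theta K$ and $|\Psi(\theta A)-\Psi(A)|\le(1-\theta)K$. Letting $\varepsilon\to0$ proves (7). ∎

***Mapping to a selection problem –*** Call each in-stub a *port*. Call a replica node with $l\ge1$ out-stubs in layer $\alpha$ an *agent* of type $(\alpha,l)$. From now on, "stub" means out-stub. In a *selection* $\omega$, each agent picks one of the ports paired with its stubs. Let $V(\omega)$ count the nodes that have a picked port in every layer.

Keeping one picked link for each such node and each layer gives matchings with a common set of heads. Conversely, such matchings extend to a selection. Hence

$$N-N_D=\max_\omega V(\omega).$$

Until the last paragraph of Methods we assume that degrees are bounded. Constants $C$ depend only on the degree laws and this bound. Let $B$ be a sum of $R_{\alpha l}$ independent copies of $X_{\alpha,l}$ for each $\alpha$ and $l\ge1$, where $R_{\alpha l}\ge0$ is a bounded random integer of mean $(l-1)Q_\alpha(l)$. We include the $R_{\alpha l}$ in $\mathcal F_0$. By additivity,

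$$\mathcal P(\mathcal H)=\Psi(A)-\Psi(B).$$

It is convenient to leave some ports free. Fix $\delta\in(0,1)$. The system $\mathcal G_N$ has $\lfloor NP(k)\rfloor$ nodes with in-degree vector $k$, and $\lfloor(1-\delta)NQ_\alpha(l)\rfloor$ agents of type $(\alpha,l)$. In each layer, the stubs are sent to ports by a uniform injection.

Adding an agent changes $V$ by at most one. Deleting a node, and moving the stubs attached to it to uniformly chosen free ports, changes $V$ by at most $C$. Both operations preserve uniformity. Thus $\mathbb E\max V$ in $\mathcal G_N$ is within $C\delta N+o(N)$ of its value in the original ensemble.

***The interpolation bound –*** Fix a hierarchy. We use the zero-temperature form of Ruelle's cascade [16]. Take an infinitely branching tree of depth $L$. At each vertex of depth $j-1$, independently, label the children by the points of a Poisson process of intensity $y_je^{-y_ju}du$. Let $E_a$ be the sum of the labels on the path to a leaf $a$.

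Run every copy of every chain down the tree, with conditionally independent transitions to different children. Write $W(a)$ for the resulting value of $W$ at $a$. For bounded $W$,

$$\Psi(W)=\mathbb E\max_a\big(E_a+W(a)\big)-\mathbb E\max_aE_a . \tag{12}$$

Indeed, for one such Poisson process $(u_i)$ with exponent $y$ and independent identically distributed marks $Z_i$,

$$\mathbb P\big(\max_i(u_i+Z_i)\le u\big)=\exp\big(-e^{-yu}\,\mathbb Ee^{yZ_1}\big).$$

The maximum is therefore $y^{-1}\log\mathbb Ee^{yZ_1}$ plus $y^{-1}$ times a standard Gumbel variable. The latter term has finite exponential moments of every positive order below $y$. Induction from the leaves proves (12).

Take the nodes of $\mathcal G_N$, and create $\lfloor(1-\delta)NlQ_\alpha(l)\rfloor$ *slots* of each type $(\alpha,l)$. As in other interpolations at prescribed degrees [8], a slot has two modes.

- A *real* slot holds an agent of type $(\alpha,l)$ with probability $1/l$, and is otherwise empty.
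- A *virtual* slot holds an agent with one stub in layer $\alpha$. This agent either picks its port or collects a reward equal to a fresh copy of $X_{\alpha,l-1}$.

The stubs are injected uniformly into the ports. Let $V^*$ be the largest total reward, or zero if the stubs do not fit. In either mode a slot uses one port on average. Except with exponentially small probability, at least $\delta c_\alpha N/2$ ports therefore stay free in each layer. The exceptional event is negligible because $V^*=O(N)$.

Condition on the contents and attachments of all slots but one, of type $(\alpha,l)$. Let $V^0$ be the optimum without this slot. Let $V^p$ be the optimum when a free port $p$ of layer $\alpha$ is also declared picked. With $Z_0=\max_a(E_a+V^0(a))$, set

$$Z=\max_a\big(E_a+V^p(a)\big)-Z_0,\qquad Z'=\max_a\big(E_a+V^0(a)+x^\alpha(a)\big)-Z_0 ,$$

where $p$ is uniform and $x^\alpha$ is a fresh copy. Both variables lie in $[0,1]$. Let $H$ and $\bar H$ be their distribution functions, given the cascade and all the old copies.

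An agent uses exactly one option, and its maximum over options commutes with the maximum over $a$. By (12), the expected increments of $\Psi(V^*)$ in the real and virtual modes are respectively

$$\frac1l\,\mathbb E\int_0^1(1-H^l)+O\Big(\frac1{\delta N}\Big)\qquad\text{and}\qquad\mathbb E\int_0^1(1-H\bar H^{\,l-1}).$$

The error term comes from sampling ports without replacement. Additivity of $\Psi$ also gives $\mathbb E\int_0^1(1-\bar H^l)=\Psi(X_{\alpha,l})$. By the arithmetic–geometric mean inequality,

$$1-H\bar H^{\,l-1}\ge\frac1l(1-H^l)+\frac{l-1}l(1-\bar H^l).$$

Making one slot virtual thus raises $\mathbb E\Psi(V^*)$ by at least $\frac{l-1}{l}\Psi(X_{\alpha,l})-O(1/(\delta N))$. Making all slots virtual raises it by at least $(1-\delta)N\Psi(B)-o(N)$.

When all slots are real, $\mathbb E\Psi(V^*)$ is within $O(\sqrt N)$ of $\mathbb E\max V$ in $\mathcal G_N$.

When all are virtual, $V^*$ is a sum over nodes of functions of disjoint copies. The ports of a given node are asymptotically independent. Each is free with probability $\delta$, and otherwise carries a slot whose degree has law $lQ_\alpha(l)/c_\alpha$. A node with no free port contributes exactly (2): it gains one unit over $\sum_eY_e$ precisely when every layer has a link with $Y_e=0$. Hence $\mathbb E\Psi(V^*)\le N\Psi(A)+C\delta N+o(N)$.

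Letting $\delta\to0$, we obtain in the original ensemble

$$\limsup_N\frac{\mathbb E\max V}N\le\inf_{\mathcal H}\mathcal P(\mathcal H). \tag{13}$$

***The cavity bound –*** Fix $y>0$. For a system of nodes and agents, let $F$ be $y^{-1}$ times the logarithm of the uniform average of $e^{yV}$ over selections. Then $F\le\max V$. The bounds for adding and deleting agents or nodes hold selection by selection, so they also hold for $F$.

Fix $n$ and let $N\to\infty$. Let $\mathcal R$ have the nodes of $\mathcal G_N$ and

$$\lfloor(1-\delta)(N+n)Q_\alpha(l)\rfloor-\lfloor nlQ_\alpha(l)\rfloor$$

agents of type $(\alpha,l)$, attached uniformly. It defines a reservoir over $S=\{0,1\}^M$ as follows.

- The states are the selections of $\mathcal R$, with weights $\rho\propto e^{yV}$.
- For a free port $p$, let $x_p(\omega)\in\{0,1\}$ be the increase of $V(\omega)$ when $p$ is also picked.
- The law $\mu$ is that of $(x_{p_1},\dots,x_{p_M})$, with one independent uniform free port in each layer.

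We regard $A$ and $B$ as cavity functions on $S$, with each argument read only in the appropriate layer.

First consider $\mathcal G_{N+n}$. At an expected cost $C\sqrt n$, we may take its nodes to be those of $\mathcal G_N$ together with $n$ new nodes drawn independently from $P$. Reveal the stubs on the new ports. Up to total variation $o(1)$, they belong to distinct agents and the new ports behave independently. Each is free with probability $\delta$, and otherwise has an agent of size-biased degree.

Give each free new port its own extra agent of size-biased degree, sending the other stubs to free old ports. This costs at most $C\delta n$ in expectation. Then adjust the numbers of all remaining agents to those of $\mathcal R$, at an expected cost $C(\sqrt n+\delta n)$.

The result is $\mathcal R$ with $n$ independent new nodes. Their agents send their other stubs to uniformly chosen free ports of $\mathcal R$. With probability $1-o(1)$, these ports can be coupled to independent choices and lie on distinct nodes. Their gains then add.

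For each selection $\omega$ of $\mathcal R$, the best choice of the new agents consequently has value $V(\omega)+\sum_{i\le n}A_i(\omega)$. This choice has probability at least $e^{-Cn}$ in the uniform average. Hence

$$\mathbb EF(\mathcal G_{N+n})-\mathbb EF(\mathcal R)\ge\mathbb E\,\Phi_y\Big(\sum_{i\le n}A_i\Big)-C\Big(\sqrt n+\delta n+\frac ny\Big)-o(1).$$

Next, $\mathcal G_N$ is $\mathcal R$ with $n(l-1+\delta)Q_\alpha(l)+O(1)$ further agents of type $(\alpha,l)$. Replace this number by a sum of $n$ independent copies of $R_{\alpha l}$, and bound each agent's gain by its best option. This gives

$$\mathbb EF(\mathcal G_N)-\mathbb EF(\mathcal R)\le\mathbb E\,\Phi_y\Big(\sum_{i\le n}B_i\Big)+C(\sqrt n+\delta n)+o(1).$$

Subtracting and conditioning on $\mathcal R$, we obtain

$$\mathbb EF(\mathcal G_{N+n})-\mathbb EF(\mathcal G_N)\ge p_n^y(A,B)-C\Big(\sqrt n+\delta n+\frac ny\Big)-o(1).$$

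Sum along progressions of step $n$, and then let $n\to\infty$ and $\delta\to0$. In the original ensemble this yields

$$\liminf_N\frac{\mathbb E\max V}N\ge v_y(A,B)-\frac Cy. \tag{14}$$

A chain ending in $\{0,1\}^M$ gives a chain for layer $\alpha$ by keeping coordinate $\alpha$ of its last state. This leaves $\Psi(A)$ and $\Psi(B)$ unchanged. For large $L$, apply Theorem 3 with $y=L$ and $\theta=1-2\log L/L$. The right side of (14) is then at least

$$\inf_{\text{depth }L}\mathcal P(\mathcal H)-O(\log L/L).$$

With (13), this proves (4) for the expectation when degrees are bounded. It also proves the depth estimate.

***Unbounded degrees and concentration –*** Adding a link changes $N_D$ by $0$ or $-1$. Moving a stub or a port to another node replaces one link. A new stub and a new port can be inserted into a uniform pairing by deleting at most one link and adding at most two. It follows that $\mathbb EN_D$ is $1$-Lipschitz in the $\ell^1$ distance between degree sequences.

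The law of $N_D$ is unchanged by reordering the in-degree vectors, or by separately reordering the out-degrees of any layer. Assumption (D) is convergence in $d_1$. Thus, for two ensembles, the values of $\mathbb EN_D/N$ differ by at most the right side of (8) plus $o(1)$.

We can approximate $P$ and the $Q_\alpha$ in $d_1$ by finitely supported laws with matching means. To do so, set large degrees to zero, and then set a further small fraction to zero on the side with the larger mean.

The approximating laws and the size-biased out-degree laws converge in total variation, and the degrees are uniformly integrable. Since

$$0\le A\le1+\sum_\alpha k^\alpha,\qquad 0\le X_{\alpha,l}\le1,$$

the functional (3) converges uniformly over hierarchies. So (4) holds for the expectation under (D), and (8) follows.

Finally, exchanging the heads of two links in a layer changes $N_D$ by at most two. Exposing the $O(N)$ links in turn and applying Azuma's inequality gives convergence in probability. This completes the proof of Theorem 1. ∎

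## Supplemental Material

### A. Instability of the depth-zero solution

We prove the first assertion of Theorem 2 by a perturbation in the spirit of de Almeida and Thouless [17]. Let $x$ be the interior minimizer and put $u_\alpha=1-x_\alpha$.

Choose a depth-one chain whose last state has mean $x_\alpha$ and expected conditional variance $\epsilon_\alpha\in[0,x_\alpha u_\alpha]$. To construct it, draw a Bernoulli$(x_\alpha)$ variable at step one with probability $\epsilon_\alpha/(x_\alpha u_\alpha)$, and at step zero otherwise. Which of these occurs is decided at step zero.

As the exponent $y$ tends to zero,

$$\mathcal P=\mathcal P_0(x)+\tfrac y2\Delta+o(y),$$

where

$$\Delta=\mathbb E\operatorname{Var}(A\mid\mathcal F_0)-\sum_{\alpha,\,l\ge1}(l-1)Q_\alpha(l)\,\mathbb E\operatorname{Var}(X_{\alpha,l}\mid\mathcal F_0).$$

First moments of the degrees suffice for this expansion. Each $Y_e$ changes $A$ by at most one, so the bounded-differences inequality gives

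$$0\le y^{-2}\log\mathbb E\big[e^{y(A-\mathbb E[A\mid\mathcal F_0])}\mid\mathcal F_0\big]\le\tfrac18\sum_\alpha k^\alpha .$$

Dominated convergence therefore applies to $\Psi(A)$, and likewise to the sum in (3). It remains to make $\Delta$ negative.

For $e$ in layer $\alpha$, set

$$\eta_\alpha=\mathbb E\operatorname{Var}(Y_e\mid\mathcal F_0)=G_1^\alpha(u_\alpha)-G_1^\alpha(u_\alpha-\epsilon_\alpha).$$

Since $b_\alpha'>0$, every small nonnegative vector $\eta$ can be obtained.

Write $A=\sum_eY_e+I$, and consider two replicas that are independent given $\mathcal F_0$. Given only the in-degrees, the pairs $(Y_e,Y_e')$ are independent. Such a pair equals $(1,1)$ with probability $b_\alpha-\eta_\alpha$, and equals each of $(1,0)$ and $(0,1)$ with probability $\eta_\alpha$. Using (6), we find

$$\mathbb E\sum_{e\in\alpha}\operatorname{Cov}(Y_e,I\mid\mathcal F_0)=\eta_\alpha\,\partial_\alpha U=-c_\alpha x_\alpha\eta_\alpha$$

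and

$$\begin{aligned}\mathbb E\operatorname{Var}(I\mid\mathcal F_0)&=U(b)-\mathbb E\prod_\alpha\Big(1-2b_\alpha^{k^\alpha}+(b_\alpha-\eta_\alpha)^{k^\alpha}\Big)\\&=\sum_\alpha c_\alpha x_\alpha\eta_\alpha-\frac12\sum_{\alpha,\beta}|\partial_\alpha\partial_\beta U|\,\eta_\alpha\eta_\beta+O(|\eta|^3).\end{aligned}$$

The generating functions are analytic here, because $u_\alpha$ and $b_\alpha$ lie in $(0,1)$. The term subtracted in $\Delta$ for layer $\alpha$ is

$$\int_{u_\alpha-\epsilon_\alpha}^{u_\alpha}c_\alpha v\,(G_1^\alpha)'(v)\,dv=c_\alpha u_\alpha\eta_\alpha-\frac{c_\alpha\eta_\alpha^2}{2b_\alpha'}+O(\eta_\alpha^3).$$

Adding the expected conditional variance $\sum_\alpha c_\alpha\eta_\alpha$ of $\sum_eY_e$, the linear terms cancel:

$$\Delta=\frac12\Big[\sum_\alpha\frac{c_\alpha\eta_\alpha^2}{b_\alpha'}-\sum_{\alpha,\beta}|\partial_\alpha\partial_\beta U|\,\eta_\alpha\eta_\beta\Big]+O(|\eta|^3).$$

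The matrix $J$ is similar to the symmetric nonnegative matrix with entries

$$|\partial_\alpha\partial_\beta U|\sqrt{b'_\alpha b'_\beta/(c_\alpha c_\beta)}.$$

Let $w$ be a nonnegative Perron eigenvector of the latter. If the spectral radius exceeds one, then $\eta_\alpha=t\,w_\alpha\sqrt{b'_\alpha/c_\alpha}$ gives $\Delta<0$ for small $t>0$. Taking $y$ small and applying Theorem 1 proves the assertion.

### B. Three layers

In case (a),

$$\mathcal P_0=\prod_{\alpha=1}^3(1-x_\alpha)+\frac12\sum_{\alpha=1}^3x_\alpha^2 .$$

On the face $x_3=0$ this equals $\frac12+\frac12(1-x_1-x_2)^2$. On the face $x_3=1$ it is also at least $\frac12$. The other faces are symmetric.

At an interior stationary point, (6) gives $x_1-x_2=(1-x_3)(x_1-x_2)$, and similarly for the other pairs. All coordinates therefore equal $(3-\sqrt5)/2$. The value there is $0.4549\ldots$, so this point is the global minimizer. The spectral radius of $J$ is $2(1-x_1)=\sqrt5-1>1$.

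### C. Scale-free layers

In case (b) we drop the layer index from $c$, $G_0$ and the function $b$. Put $\pi_1=G_0'(0)>0$. Since $G_0(0)=0$, equation (5) reads

$$\mathcal P_0=\prod_\alpha\big(1-G_0(b_\alpha)\big)+\sum_\alpha g(x_\alpha),\qquad g(x)=\int_0^xc\,v\,b'(v)\,dv\le c\,x\,b(x).$$

Fix $T>0$ and, for large $M$, take all coordinates equal with $Mb(x)=T$. This shows that $\limsup_M\min\mathcal P_0\le e^{-\pi_1T}$. Hence $\min\mathcal P_0\to0$.

At any global minimizer we therefore have $\max_\alpha x_\alpha\to0$ and $U(b)\to0$. Together these imply $\sum_\alpha b_\alpha\to\infty$.

The derivative of $\mathcal P_0$ with respect to $b_\alpha$ is $cx_\alpha+\partial_\alpha U$, which is negative at $x_\alpha=0$. For large $M$ the minimizer is thus interior. For $\alpha\ne\beta$, equation (6) gives

$$J_{\alpha\beta}=\frac{G_0'(b_\alpha)}{1-G_0(b_\alpha)}\,x_\beta\,b'(x_\beta)\ge\pi_1x_\beta\,b'(x_\beta).$$

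Write $b(x)=\sum_{r\ge1}q_r\big(1-(1-x)^r\big)$, where $q_r\asymp r^{1-\gamma}$, and put $D(x)=x\sum_{r\le1/x}rq_r$. For small $x$,

$$xb'(x)\ge D(x)/e,\qquad b(x)\le D(x)+O(x^{\gamma-2}),\qquad D(x)\ge\kappa_0x^{\gamma-2},$$

with $\kappa_0>0$. The last bound uses the terms with $1/(2x)\le r\le1/x$.

It follows that $J_{\alpha\beta}\ge\kappa b_\beta$ for $\alpha\ne\beta$, where $\kappa=\kappa(\gamma)>0$. Every row sum of $J$ is at least $\kappa(\sum_\beta b_\beta-1)$, so the spectral radius tends to infinity with $M$. This completes the proof of Theorem 2. ∎

## References

1. C.-T. Lin, Structural controllability, *IEEE Trans. Automat. Control* 19, 201 (1974).
2. Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási, Controllability of complex networks, *Nature* 473, 167 (2011).
3. G. Menichetti, L. Dall'Asta and G. Bianconi, Control of multilayer networks, arXiv:1503.09100.
4. C. Bordenave, M. Lelarge and J. Salez, Matchings on infinite graphs, *Probab. Theory Relat. Fields* 157, 183 (2013).
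5. Optimized control of duplex networks, arXiv:2509.21767.
6. M. Mézard and G. Parisi, *Eur. Phys. J. B* 20, 217 (2001); *J. Stat. Phys.* 111, 1 (2003).
7. F. Guerra, *Commun. Math. Phys.* 233, 1 (2003); S. Franz and M. Leone, *J. Stat. Phys.* 111, 535 (2003); D. Panchenko and M. Talagrand, *Probab. Theory Relat. Fields* 130, 319 (2004).
8. A. Montanari, *IEEE Trans. Inf. Theory* 51, 3221 (2005); M. Lelarge and M. Oulamara, *J. Stat. Phys.* 173, 917 (2018).
9. OpenAI, The Mézard–Parisi formula for diluted spin glasses, preprint (2026), github.com/openai/math.
10. D. Panchenko, The Mézard–Parisi formula, arXiv:2610.39545; The Mézard–Parisi formula for diluted Potts models, arXiv:2611.20345. See also The Mézard–Parisi ansatz via the Franz–De Sanctis identities, arXiv:2612.20232.
11. A. Coja-Oghlan and W. Perkins, Spin systems on Bethe lattices, arXiv:1808.03440.
12. M. Aizenman, R. Sims and S. Starr, *Phys. Rev. B* 68, 214403 (2003).
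13. R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probab. Theory Relat. Fields* 176, 737 (2020).
14. A. Auffinger and W.-K. Chen, The Parisi formula has a unique minimizer, *Commun. Math. Phys.* 335, 1429 (2015).
15. J.-C. Mourrat, Nonconvex interactions in mean-field spin glass models, *Probab. Math. Phys.* 2, 281 (2021).
16. D. Ruelle, *Commun. Math. Phys.* 108, 225 (1987).
17. J. R. L. de Almeida and D. J. Thouless, *J. Phys. A* 11, 983 (1978).
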